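# False minimizers of the steady Navier–Stokes residual and the choice of norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A globalized Newton–Krylov method measures progress by a norm of the residual, and it can stall at a local minimizer of that norm which is not a solution. We ask whether such *false minimizers* can be removed from the steady Navier–Stokes equations by choosing the norm well. We work in two or three dimensions, on a bounded $C^2$ domain or a periodic box. Every inner-product norm that controls the $L^2$ error of the Stokes problem has a false minimizer for some force of finite norm. Among norms given by monotone weights on the Stokes modes, all others have no false minimizers at any Reynolds number, but a small residual in such a norm does not certify a solution. In particular, the $H^{-s}$ norm admits false minimizers if and only if $s\le2$. For $s>2$ and Fourier–Galerkin discretizations with mesh width $h$, the largest residual at a false minimizer in a large fixed $H^{s+1}$ ball is of exact order $h^{2s-4}$.

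## 1 Introduction

Newton–Krylov methods for a system $F(u)=0$ are usually made robust by backtracking, line searches, or trust regions [7]. Each of these accepts a step only if it reduces $\|F\|$. None of them can take a short step away from a *false minimizer*, by which we mean a local minimizer of $\|F\|$ at which $F\ne0$.

Pawlowski, Shadid, Simonis, and Walker [17] analyze these globalizations for an arbitrary inner-product norm and test them on the steady Navier–Stokes equations. Three of their observations concern the norm:

- They report a failure consistent with a false minimizer, but do not verify that one was present.
- They find that changing the inner product, by a row-sum scaling, makes every method more robust.
- They find it necessary to supplement the residual stopping test with a test on the step.

The purpose of this paper is to answer the question these observations suggest: *can the inner product be chosen so that the Navier–Stokes residual has no false minimizers?* For the continuous problem it can, but only by giving up control of the error. Under a regularity assumption on the domain, one smooth velocity field is a false minimizer for every norm that controls the $L^2$ error, with a force depending on the norm (Theorem 2.2). Weaker norms of monotone spectral type have no false minimizers, but their residual can be driven to zero along sequences that converge weakly to any prescribed field (Theorem 2.4). On the Sobolev scale both changes occur at $H^{-2}$.

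The closest earlier work concerns the $H^{-1}$ least-squares method of [3]. Lemoine, Münch, and Pedregal [15] prove its convergence for the steady equations under smallness conditions. For the unsteady equations in two dimensions, Lemoine and Münch [14] show that every critical point of a space-time residual is a solution. Both arguments use invertibility of the linearization, which fails for steady flows with large data.

Esteve-Yagüe, Tsai, and Osher [8] give first-order range criteria for stationary points of residual functionals to be solutions, and counterexamples for model equations. Hawkins and Rebholz [13] study the choice of norm in Anderson acceleration. We know of no earlier result that determines which norms admit false minimizers for steady flows with large data.

Several of our tools are adapted from elsewhere. Cancelling a residual by the Reynolds stress of fast waves is the basic step of convex integration [5], [1], and the same interaction underlies the ill-posedness results of [19]. Singular Jacobians for steady flows go back to Yudovich [20] for special domains; see [11] for rough fields in the plane. Our construction of them uses a rigorous form of the anisotropic kinetic alpha effect of Frisch, She, and Sulem [10].

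In §2 we state the results for the continuous problem, and in §3 those for Galerkin discretizations. We discuss consequences and limitations in §4 and conclude in §5. The longer proofs are in an appendix.

## 2 The residual norms

### 2.1 The setting

Let $d\in\{2,3\}$. The domain $\Omega$ is either a bounded connected open subset of $\mathbb R^d$, with no-slip conditions, or the periodic box $(\mathbb R/2\pi\mathbb Z)^d$. Let $\mathcal V$ be the space of smooth divergence-free fields with compact support (on the box, with mean zero). Let $H$ and $V$ be its closures in $L^2$ and $H^1$. We write $|\cdot|_p$ for the $L^p$ norm, $|\cdot|=|\cdot|_2$, and $|u|_V=|\nabla u|$.

We scale the viscosity to one, so the size of the force $f$ plays the role of the Reynolds number. The residual is
$$F(u)=\Phi(u)-f,\qquad \Phi(u)=Au+B(u,u),$$
where $\langle Au,w\rangle=\int\nabla u:\nabla w$ and $\langle B(u,z),w\rangle=\int(u\cdot\nabla z)\cdot w$ for $u,z,w\in V$. It satisfies
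$$F(u+z)=F(u)+F'(u)z+B(z,z).\tag{2.1}$$
With $S_w=\nabla w+\nabla w^T$, integration by parts gives
$$\langle F'(u)z,w\rangle=\langle Az,w\rangle-\int z\cdot S_wu,\qquad \langle B(z,z),w\rangle=-\frac12\int z\cdot S_wz.\tag{2.2}$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$, with $L^2$-orthonormal eigenfunctions $\varphi_j$. We identify a functional $g$ with the sequence $g_j=\langle g,\varphi_j\rangle$. The $H^{-s}$ norm is defined by $|g|_{-s}^2=\sum\lambda_j^{-s}g_j^2$. Thus $|\cdot|_{-1}$ is the norm of $V'$, and $|g|_{-2}=|A^{-1}g|$.

A *residual norm* is the norm $\|\cdot\|$ of any Hilbert space $Y$ of such sequences that contains $H$ continuously. We normalize it so that $\|g\|\le|g|$ on $H$, set $\|g\|=\infty$ for $g\notin Y$, and take forces $f$ in $Y$. A *false minimizer* is a local minimizer $u$ of $\|F\|$ in $V$ with $0<\|F(u)\|<\infty$.

The decisive quantity is
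$$\sigma=\inf_{0\ne g\in Y}\frac{\|g\|}{|g|_{-2}}.\tag{2.3}$$
For the Stokes problem, $1/\sigma$ is the best constant in a bound on the $L^2$ velocity error by the residual norm.

We call a residual norm *spectral* if
$$\|g\|^2=\sum m_j^2g_j^2,\qquad m_1\ge m_2\ge\cdots>0,\qquad \sup_j m_j^2\lambda_j<\infty.$$
In that case $V'$ is densely embedded in $Y$, and $\sigma=\inf_j m_j\lambda_j$. The $H^{-s}$ norms with $s\ge1$ are examples.

### 2.2 Norms that control the error

**Assumption 2.1** *There is a constant $C$ such that $|\nabla A^{-1}h|_\infty\le C|h|_6$ for all $h\in L^6$.*

This holds on the box and on $C^2$ domains, by the $W^{2,6}$ estimate for the Stokes problem [12, Th. IV.6.1] and Sobolev embedding.

**Theorem 2.2** *Suppose that Assumption 2.1 holds. There are $u_*\in\mathcal V$ and $c,\rho>0$, depending only on $\Omega$, with the following property. For every residual norm with $\sigma>0$, there is an $f\in Y$ such that $\|F(u_*)\|\ge c\sigma^2$ and*
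$$\|F(u_*+z)\|^2\ge\|F(u_*)\|^2+c\sigma^2|z|^2\qquad\text{whenever } z\in V,\ |z|_4\le\rho.\tag{2.4}$$
*For the $H^{-s}$ norm, $f\in V'$ if $0\le s\le3/2$. On the box, $f$ is smooth for all $0\le s\le2$.*

The proof is in §A2. It rests on the following lemma, which needs no boundary regularity and is proved in §A1.

**Lemma 2.3** *There are $\bar u,v,w\in V$ such that $v$ spans the null space of $F'(\bar u)$, $w$ annihilates its range, and $\langle B(v,v),w\rangle>0$.*

### 2.3 Weaker norms

The next theorem, proved in §A3, also needs no boundary regularity.

**Theorem 2.4** *Let $\|\cdot\|$ be a spectral norm with $\sigma=0$. For every $f\in Y$ and $u\in V$, there are $z_n\in\mathcal V$ such that*
$$\|F'(u)z_n\|\to0,\qquad \|F(u)+B(z_n,z_n)\|\to0.\tag{2.5}$$
*In particular, $\|F\|$ has no false minimizers. If $f\in V'$, one can also arrange that $z_n\rightharpoonup0$ weakly in $L^4$.*

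To see why (2.5) excludes false minimizers, set $\phi(t)=\frac12\|F(u+tz)\|^2$. By (2.1),
$$\phi''(0)=\|F'(u)z\|^2+2\,(F(u),B(z,z))_Y.\tag{2.6}$$
For $z=z_n$, this tends to $-2\|F(u)\|^2$.

In fact $F(u+tz_n)\to(1-t^2)F(u)$ uniformly for $|t|\le1$. So from any point, a straight segment leads to an arbitrarily small residual, with an arbitrarily small rise along the way.

**Corollary 2.5** *Suppose that Assumption 2.1 holds. For a spectral norm, the following are equivalent.*

(a) *$\inf_j m_j\lambda_j>0$.*

(b) *For some $f\in Y$, there is a false minimizer.*

(c) *For every $f\in V'$, whenever $u_n\in V$, $u_n\rightharpoonup u$ weakly in $L^4$, and $\|F(u_n)\|\to0$, we have $u\in V$ and $F(u)=0$.*

*For the $H^{-s}$ norm with $s\ge1$, these hold if and only if $s\le2$.*

*Proof.* Theorem 2.2 shows that (a) implies (b). If (a) fails, then (b) fails by Theorem 2.4. So does (c): take $u_n=u+z_n$ for any $u\in V$ that is not a solution.

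Finally, assume (a), and let $u_n$ be as in (c). The fields
$$u_n-A^{-1}F(u_n)=A^{-1}\big(f-B(u_n,u_n)\big)$$
are bounded in $V$, and $|A^{-1}F(u_n)|\le\|F(u_n)\|/\sigma\to0$. Hence $u\in V$ and $u_n\to u$ in $L^2$. Testing against $\mathcal V$ and passing to the limit gives $F(u)=0$. ∎

## 3 The discretized equations

Let $V_n\subset V$ be finite-dimensional spaces whose $V$-orthogonal projections $P_n$ converge strongly to the identity. Let $A_n,F_n:V_n\to V_n'$ be the Galerkin restrictions of $A$ and $F$.

We allow any inner-product norm on $V_n'$, normalized so that $\|g\|\le\sup_{0\neq z\in V_n}\langle g,z\rangle/|z|$. The analogue of (2.3) is
$$\sigma_n=\min_{0\neq z\in V_n}\|A_nz\|/|z|>0.$$

**Theorem 3.1** *Suppose that Assumption 2.1 holds with $A_n$ in place of $A$, uniformly in $n$. There are $c,\rho>0$ and, for all large $n$, fields $u_n\in V_n$ with the following property. For every inner-product norm on $V_n'$, there is an $f\in V_n'$ such that $\|F_n(u_n)\|\ge c\sigma_n^2$ and*
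$$\|F_n(u_n+z)\|^2\ge\|F_n(u_n)\|^2+c\sigma_n^2|z|^2\qquad\text{whenever } z\in V_n,\ |z|_4\le\rho.\tag{3.1}$$

The Hessian of $\|F_n\|^2$ at $u_n$ is then positive definite, so a false minimizer exists for an open set of forces. Thus on a fine mesh no inner product removes false minimizers. If $\sigma_n$ stays bounded below, refinement does not make their residuals small either.

The exponent in $c\sigma_n^2$ is sharp for minimizers of bounded smoothness. On the box, let $V_n$ be spanned by the Fourier modes with $\max_i|k_i|\le n$. The hypothesis of Theorem 3.1 holds because cubical Fourier sums are uniformly bounded on $L^6$. For the $H^{-s}$ norm with $s>2$, we have $\sigma_n^2=(dn^2)^{2-s}$.

**Theorem 3.2** *In this Fourier–Galerkin setting, fix $s>2$. Let $D_n(R)$ be the supremum of $|F_n(u)|_{-s}$ over all $f\in V_n'$ and all local minimizers $u\in V_n$ of $|F_n|_{-s}$ with $|u|_{H^{s+1}}\le R$. For every sufficiently large $R$, there are $c,C>0$ such that*
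$$c\,n^{4-2s}\le D_n(R)\le C\,n^{4-2s}\qquad\text{for all large }n.$$

Theorems 3.1 and 3.2 are proved in §A2 and §A3, respectively.

## 4 Further remarks on failure and robustness

• *Stagnation.* In the setting of Theorem 3.1, consider any iteration that decreases $\|F_n\|$ and takes steps of $L^4$ length at most $\rho/2$. If it starts close enough to $u_n$, then (3.1) keeps it out of the shell $\rho/2\le|u-u_n|_4\le\rho$. Its residual therefore never falls below $\|F_n(u_n)\|$. A longer step may escape, as the recovery step reported in [17, §6] appears to have done.

• *Scaling.* The field $u_n$ does not depend on the norm, and $F_n'(u_n)$ does not depend on $f$. So Theorem 3.1 also applies to an inner product computed from the current Jacobian, such as the row-sum scaling of [17]. Evaluate the inner product at $u_n$ and then choose $f$. Every short step from $u_n$ will be rejected.

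• *Termination.* By Corollary 2.5, a spectral norm that removes the false minimizers of the continuous problem cannot also serve as its only stopping test.

• *Limitations.* Our forces are constructed, and we make no claim about the particular benchmark flows or the stabilized elements of [17]. We do not assert Assumption 2.1 at reentrant corners, and we do not classify non-spectral norms with $\sigma=0$.

## 5 Conclusions

On $C^2$ domains and on the box, no inner-product norm that controls the $L^2$ Stokes error is free of false minimizers for all forces. For spectral norms the converse also holds, and the dividing line on the Sobolev scale is $H^{-2}$. For the Galerkin schemes of §3, every inner product has false minimizers on fine meshes, although weak norms can make their residuals small. Removing them for all data therefore requires more than a change of inner product. Nonlinear preconditioning [4] and continuation are not ruled out by these results.

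# Appendix

## A1 Existence of a fold: proof of Lemma 2.3

Let $T$ be a real compact operator with $I-T$ invertible. The Leray–Schauder index $\operatorname{ind}(I-T)$ is $(-1)^\ell$, where $\ell$ counts the real eigenvalues of $T$ greater than one, with algebraic multiplicity [6]. It is locally constant and multiplicative. It is unchanged on passing to the adjoint, or from $T=T_1T_2$ to $T_2T_1$.

Steps 1–4 produce a $u\in\mathcal V$ with $\operatorname{ind}(A^{-1}F'(u))=-1$. Step 5 deduces the lemma.

Let $\mathbb S$ be the space of traceless symmetric matrices, and let $D=\{|x|<3\}\subset\mathbb R^d$. For a compactly supported force $h$, let $Gh=S_y$, where $y$ is the whole-space Stokes potential of $h$. The kernel of $G$ is homogeneous of degree $1-d$, and its symbol is
$$\widehat G(k)h=i|k|^{-2}(k\otimes h_\perp+h_\perp\otimes k),\qquad h_\perp=h-(k\cdot h)k/|k|^2.\tag{A1.1}$$

A *coefficient* is a bounded function $\alpha:D\to\operatorname{Hom}(\mathbb S,\mathbb R^d)$. The operator $G\alpha$ is compact on $L^2(D;\mathbb S)$. By Young's inequality, it depends continuously on $\alpha$ in the $L^4$ norm. The *index of $\alpha$* means $\operatorname{ind}(I-G\alpha)$. A vector field $u$ defines the coefficient $\alpha_uS=Su$, which is the one occurring in (2.2).

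### Step 1. A coefficient of index $-1$

We first make $I-G\alpha$ singular. Define $m$ and $\psi$ by $m(0)=\psi(0)=0$, $\psi'=r^{1-d}m$, and
$$m'(r)=dr^{d-1}\ \ (r\le1),\qquad m'(r)=d\ \ (1\le r\le2),\qquad m'(r)=8dr^{-3}\ \ (r\ge2).$$
Fix a unit vector $b$. Put $r=|x|$, $\hat x=x/r$, and $b_T=b-(b\cdot\hat x)\hat x$. The field
$$y=\psi\,b+\frac{r\psi'}{d-1}\,b_T$$
is divergence-free and has Lipschitz gradient. Differentiation gives
$$S_y\hat x=2r^{1-d}m\,(b\cdot\hat x)\hat x+\frac{r^{2-d}m'}{d-1}\,b_T\ne0\qquad(x\ne0).$$

For $r<1$, $y$ is a quadratic polynomial. For $r>2$, it is a combination of a constant, a Stokeslet, and the dipole $\nabla(b\cdot x/r^d)$. So it is an unforced Stokes flow in both regions.

Interpolate the two pressures linearly in $r$ across the shell $O=\{1<r<2\}$, obtaining $q$. Then $h=-\Delta y+\nabla q$ is bounded, vanishes off $\overline O$, and is real-analytic in $O$. Moreover $S_y=Gh$, because the difference is biharmonic and tends to zero at infinity. Define
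$$\alpha_*S=\frac{S_y:S}{S_y:S_y}\,h\ \text{ in }O,\qquad \alpha_*=0\ \text{ elsewhere.}$$
Then $S_y$ lies in the null space of $I-G\alpha_*$.

Let $S_1,\dots,S_\nu$ be a basis of this null space, and $S_1^*,\dots,S_\nu^*$ a basis of the null space of the adjoint. Put $z_i=G^*S_i^*$, so that $S_i^*=\alpha_*^Tz_i$. The restrictions of the $S_j$ to $O$ are linearly independent, since $S_j=G\alpha_*S_j$. So are those of the $z_i$.

In $O$, $S_j=S_{y_j}$ for a Stokes flow $y_j$ with force $\alpha_*S_{y_j}$, and $z_i$ is a Stokes flow with force $-2\operatorname{div}(\alpha_*^Tz_i)$. Applying $\Delta-\nabla\operatorname{div}$ gives systems with principal part $\Delta^2$ and analytic coefficients. Solutions of such elliptic systems are analytic [16]. Since $O$ is connected, any nonzero $S\in\operatorname{span}\{S_j\}$ and nonzero $z\in\operatorname{span}\{z_i\}$ are both nonzero at some point of $O$.

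We can therefore choose $x_l\in O$, $b_l\in\mathbb R^d$, and $E_l\in\mathbb S$, for $l=1,\dots,\nu$, so that the matrices $(b_l\cdot z_i(x_l))$ and $(E_l:S_j(x_l))$ are both invertible. At each stage, apply the preceding observation to a $z$ and an $S$ annihilated by the functionals already chosen.

Let $\beta S=\sum_lt_l\delta_l(x)(E_l:S)b_l$, where $t_l=\pm1$ and $\delta_l$ is a smooth approximation of the point mass at $x_l$. Set $M_{ij}=\int z_i\cdot\beta S_j$. Then $\det M$ is close to a nonzero constant times $t_1\cdots t_\nu$, so it can be given either sign.

The Lyapunov–Schmidt reduction of $I-G(\alpha_*+\varepsilon\beta)$ to the two null spaces is the matrix $-\varepsilon M+O(\varepsilon^2)$. For small $\varepsilon>0$ the operator is thus invertible, and its index equals $\operatorname{sign}\det M$ up to a sign independent of $\beta$. One choice gives index $-1$. Approximating in $L^4$, we obtain a coefficient $\alpha\in C_c^\infty(D)$ of index $-1$.

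### Step 2. Averaging

**Lemma A1.1** *Let $p\in\{2,3\}$, and let $k$ range over a finite symmetric subset of $\mathbb R^d\setminus\{0\}$. Let*
$$\alpha^N=\alpha_0+N^{1-1/p}\sum_k\alpha_k^N(x)e^{iNk\cdot x}$$
*be real, where $\alpha_0,\alpha_k\in C_c^\infty(D)$ and $\alpha_k^N=\alpha_k+O(1/N)$ in $C_c^\infty(D)$. Put*
$$\beta_2=\sum_k\alpha_{-k}\widehat G(k)\alpha_k,\qquad \beta_3=\sum_{k+k'+k''=0}\alpha_{k''}\widehat G(k+k')\alpha_{k'}\widehat G(k)\alpha_k.$$
*If $p=3$, assume that $\beta_2=0$. If $\alpha_0+\beta_p$ has index $-1$, then so does $\alpha^N$ for large $N$.*

*Proof.* Let $G_1$ have symbol $\widehat G(\eta)\mathbf 1_{|\eta|\ge1}$. Replace $G$ by $G_1+\chi(G-G_1)\chi$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals one on $D$, and work on $L^2(\mathbb R^d)$. This changes no index. The second term has a smooth compactly supported kernel, and the new $G$ maps $H^{-1}$ boundedly into $L^2$.

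Choose $c>0$ so that every nonzero sum of at most three of the vectors $k$ is longer than $4c$. Let $\Pi$ be the Fourier projection onto $|\eta|\le cN$, and let $\widehat G_N=\widehat G\,\mathbf 1_{|\eta|>cN}$. Call an operator *negligible* if its norm is $O(N^{-M})$ for every $M$. Up to a negligible operator, $(I-\Pi)G$ is the multiplier $\widehat G_N$, which is $O(1/N)$.

Put $\delta=N^{-1/p}$. Then $\alpha^N=O(N\delta)$ and $X=(I-\Pi)G\alpha^N=O(\delta)$. We have
$$I-G\alpha^N=(I-Z)(I-X),\qquad Z=\Pi G\alpha^N(I-X)^{-1}.$$
Since $Z=\Pi Z$, it suffices to prove the norm convergence
$$Z\Pi=\sum_{j\ge0}\Pi G\alpha^NX^j\Pi\ \longrightarrow\ G(\alpha_0+\beta_p).\tag{A1.2}$$

The terms with $j\ge p$ sum to $O(N\delta^{p+1})=O(\delta)$. In the other terms, expand each factor $\alpha^N$. Products containing $\alpha_0$ are $O(\delta)$, except for $\Pi G\alpha_0\Pi$. Up to negligible errors, the remaining products are
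$$(N\delta)^{j+1}\,\Pi G\,e^{iN\kappa_j\cdot x}\,\alpha^N_{k_j}\widehat G_N(N\kappa_{j-1}-i\nabla)\cdots\alpha^N_{k_1}\widehat G_N(N\kappa_0-i\nabla)\,\alpha^N_{k_0}\Pi,$$
where $\kappa_l=k_0+\dots+k_l$.

Suppose that $\kappa_j\ne0$. Since the amplitudes are smooth, the factors to the right of the exponential produce frequencies $|\eta|\le2cN$, up to a negligible error. The exponential moves these into $|\eta|\ge2cN$, where $\Pi G$ is negligible.

Suppose that $\kappa_j=0$. Then $j\in\{1,2\}$, and the earlier $\kappa_l$ are nonzero. For each of them,
$$|\widehat G_N(N\kappa_l+\eta)-N^{-1}\widehat G(\kappa_l)|\le C|\eta|N^{-2}\qquad\text{for all }\eta.$$
For $|\eta|\le cN$ this follows from the mean value theorem; otherwise both terms are $O(1/N)$. The difference of the two multipliers is therefore $O(N^{-2})$ from $L^2$ to $H^{-1}$. The amplitudes are bounded on both spaces, and $G$ maps $H^{-1}$ to $L^2$. So replacing each multiplier by $N^{-1}\widehat G(\kappa_l)$ costs $O(\delta^{j+1})$.

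The products with $\kappa_j=0$ thus sum to
$$N\delta^{j+1}\,\Pi G\beta_{j+1}\Pi+O(\delta^{j+1}).$$
Now $N\delta^p=1$, and $\beta_2=0$ when $p=3$. Hence $Z\Pi=\Pi G(\alpha_0+\beta_p)\Pi+O(\delta)$. Compactness of $G(\alpha_0+\beta_p)$ gives (A1.2). ∎

### Step 3. A velocity field of index $-1$

Let $\mathsf c,\mathsf s>0$ satisfy $\mathsf c^2+\mathsf s^2=1$. Consider the triad of wave vectors and polarizations
$$k_1=(\mathsf c,\mathsf s),\quad k_2=(-\mathsf c,\mathsf s),\quad k_3=(0,-2\mathsf s),$$
$$e_1=(-\mathsf s,\mathsf c),\quad e_2=(\mathsf s,\mathsf c),\quad e_3=(1,0),$$
with third components zero if $d=3$. For real $a_j\in C_c^\infty(D)$, the field
$$u^N=N^{2/3}\sum_j\frac{2}{N|k_j|^2}\big(e_j\,k_j\cdot\nabla-k_j\,e_j\cdot\nabla\big)\big(a_j\sin Nk_j\cdot x\big)$$
is divergence-free. Its coefficient has the form in Lemma A1.1, with $p=3$, $\alpha_0=0$, and $\alpha_{\pm k_j}S=a_jSe_j$.

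Since $\widehat G$ is odd, $\beta_2=0$. By (A1.1), $\beta_3=2a_1a_2a_3\Theta$, where
$$\Theta S=\sum_{j=1}^3\gamma_j\,\frac{e_j\cdot Se_j}{|k_j|^2}\Big(\frac{k_l}{|k_l|^2}+\frac{k_m}{|k_m|^2}\Big),$$
$$\gamma_j=(k_j\cdot e_l)(e_j\cdot e_m)+(k_j\cdot e_m)(e_j\cdot e_l),$$
and $\{j,l,m\}=\{1,2,3\}$. Here $\gamma_1=-\gamma_2=\mathsf c(\mathsf c^2-3\mathsf s^2)$ and $\gamma_3=0$. Therefore
$$\Theta S=-2\mathsf c^2(\mathsf c^2-3\mathsf s^2)\,\big(\mathsf s^2S_{11}+\mathsf c^2S_{22},\ (\mathsf s^2-\mathsf c^2)S_{12}\big).\tag{A1.3}$$

We may superpose finitely many rotated triads. Dilating their wave vectors by generic factors prevents resonances between different triads, and only rescales each $\Theta$. So $\beta_3$ can be any coefficient in $C_c^\infty(D)$ with values in the span of the rotations of $\Theta$.

*The case $d=3$.* Take $\mathsf c=\mathsf s$. Then $\Theta S$ is a nonzero multiple of $S_{33}(1,0,0)$. Its rotations are the maps $S\mapsto(e\cdot Se)\xi$ with $\xi\perp e$.

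These span $\operatorname{Hom}(\mathbb S,\mathbb R^3)$. Indeed, an element orthogonal to all of them is a vector $q(e)$ of harmonic quadratic forms that is everywhere parallel to $e$. Then $q(e)=(b\cdot e)e$ for some $b$, and $0=\Delta q=2b$. We can therefore take $\beta_3$ to be the coefficient from Step 1.

*The case $d=2$.* Take $(\mathsf c,\mathsf s)=(3/5,4/5)$. Since $S_{22}=-S_{11}$, (A1.3) is a nonzero multiple of the first column of $S$. So $\beta_3$ can be $\alpha_b$ for any vector field $b\in C_c^\infty(D)$, not necessarily divergence-free. It remains to find such a $b$ for which $\alpha_b$ has index $-1$.

For this we use Lemma A1.1 with $p=2$. Let $(k,e)$ be the standard basis, in either order. Take $\alpha_{\pm k}S=S(ae\pm i\chi k)$, where $a,\chi\in C_c^\infty(D)$ and $\chi=1$ on the support of $a$. By (A1.1), this pair contributes
$$2a\,\big[(e\cdot Se)e-(e\cdot Sk)k\big]$$
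to $\beta_2S$.

Together with $Se=(e\cdot Se)e+(e\cdot Sk)k$, these maps span $\operatorname{Hom}(\mathbb S,\mathbb R^2)$ when both orders are used. The coefficient from Step 1 thus equals $\alpha_{b_0}+\beta_2$ for a suitable field $b_0$ and suitable amplitudes. For large $N$, the resulting $\alpha^N$ has index $-1$ and is of the form $\alpha_b$.

In both dimensions, Lemma A1.1 with $p=3$ now gives a divergence-free $u\in C_c^\infty(D)$ for which $\alpha_u$ has index $-1$.

### Step 4. Transfer to $\Omega$

Fix $x_0\in\Omega$. Put $u_\varepsilon(x)=\varepsilon^{-1}u((x-x_0)/\varepsilon)$, which is supported in $D_\varepsilon=x_0+\varepsilon D$. By (2.2), the adjoint of $A^{-1}F'(u_\varepsilon)$ on $V$ is $w\mapsto w-A^{-1}(S_wu_\varepsilon)$. It is invertible exactly when $I-G_\Omega\alpha_{u_\varepsilon}$ is invertible on $L^2(D_\varepsilon;\mathbb S)$, where $G_\Omega h=S_{A^{-1}h}$, and the indices agree.

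For small $\varepsilon$ and $h\in L^2$ supported in $D_\varepsilon$, we claim that
$$\sup_{D_\varepsilon}|G_\Omega h-Gh|\le C|h|_1.$$
On a fixed annulus about $x_0$, the whole-space Stokes potential of $h$ and its pressure are $O(|h|_1)$ in every $C^k$. Cut them off there, keeping the velocity divergence-free, and subtract the mean velocity on the box. This gives $\tilde y\in V$ with $|A\tilde y-h|_{-1}\le C|h|_1$. So $A^{-1}h-\tilde y$ is $O(|h|_1)$ in $V$. It is biharmonic in a fixed ball about $x_0$, and interior estimates give the claim.

It follows that $(G_\Omega-G)\alpha_{u_\varepsilon}$ has norm $O(\varepsilon^{d-1})$ on $L^2(D_\varepsilon;\mathbb S)$. By scaling, $G\alpha_{u_\varepsilon}$ is unitarily equivalent to $G\alpha_u$. Hence $A^{-1}F'(u_\varepsilon)$ has index $-1$ for small $\varepsilon$.

### Step 5. From index $-1$ to a fold

As in [9], $A^{-1}\Phi$ is a compact perturbation of the identity. It is proper and has degree one, because $|u|_V\le|Au+tB(u,u)|_{-1}$ for all $t$.

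The regular values of a smooth Fredholm map between separable Banach spaces form a residual set [18]. Choose $f_1$ near $\Phi(u_\varepsilon)$ that is a regular value both of $\Phi$ and of $(u,t)\mapsto\Phi(u)/t$, $t>0$. It has a preimage under $\Phi$ of index $-1$, and hence at least two preimages. The set
$$\Gamma=\{(u,t):\Phi(u)=tf_1,\ t>0\}$$
is an analytic one-dimensional manifold.

Follow $\Gamma$ from two of these preimages, starting in the direction of decreasing $t$. Suppose that $t$ has no local minimum on either arc. Then $t$ decreases strictly along both, and tends to zero by properness. Solutions are unique for small $t$, so the arcs coincide there. Being monotone arcs of a manifold, they coincide up to $t=1$, which is a contradiction.

So $t$ has a local minimum at some point of $\Gamma$, and it is strict by analyticity. There the null space of $\Phi'$ is one-dimensional, and $f_1$ is a complement to its range $\mathcal R$. The inverse function theorem gives local analytic coordinates $(\xi,y)\in\mathbb R\times\mathcal R$ on $V$ in which
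$$\Phi=y+h(\xi,y)f_1.$$
The singular points of $\Phi$ are the zeros of $h_\xi$, and the null space at such a point is spanned by $\partial_\xi$. The local minimum is a zero of odd order of $h_\xi(\cdot,0)$.

Among all points of the chart at which $h_\xi(\cdot,y)$ has a zero of odd order, choose one, $\bar u$, with least order $m$. For nearby $y$, the function $h_\xi(\cdot,y)$ still changes sign near $\bar u$. By Rolle's theorem it has at most $m$ zeros there, counted with multiplicity. By minimality, it has exactly one, of order $m$. Near $\bar u$, the singular set is therefore the smooth hypersurface $\partial_\xi^mh=0$, which is transverse to the null vector $v=\partial_\xi$.

Let $w$ annihilate the range of $\Phi'(\bar u)$, with $\langle f_1,w\rangle=1$. The function $\langle\Phi,w\rangle$ has a critical point at $\bar u$. Its Hessian there is that of $h$, and it is also the bilinear form $\langle B(z,z')+B(z',z),w\rangle$.

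Suppose that $m\ge3$. Then $h_\xi$ and $h_{\xi\xi}$ vanish on the hypersurface, so the whole differential of $h_\xi$ vanishes at $\bar u$. Thus $\langle B(v,z)+B(z,v),w\rangle=0$ for all $z$. Since $\Phi$ is quadratic, $w$ then annihilates the range of $\Phi'(\bar u+tv)$ for every $t$. The line $\bar u+\mathbb Rv$ lies in the singular set, contradicting transversality.

Hence $m=1$, that is, $\langle B(v,v),w\rangle\ne0$. Changing the sign of $w$ if necessary completes the proof. ∎

## A2 Norms that control the error: proof of Theorems 2.2 and 3.1

Let $W$ be $V$, or $V_n$ with $n$ large. Let $P$ be the $V$-orthogonal projection onto $W$, and $A_W:W\to W'$ the restriction of $A$. Constants below are independent of $W$ and of the residual norm.

### A fold in $W$

Persistence of folds under discretization is classical [2]; we give the version needed here. Take $\bar u,v,w$ from Lemma 2.3, with $|v|_V=|w|_V=1$. Put $K_uz=A^{-1}(B(u,z)+B(z,u))$, and define on $V\times\mathbb R$
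$$\mathcal L_W(u)(z,\mu)=\big(z+PK_{Pu}z+\mu w,\ (z,v)_V\big).$$
The operator $\mathcal L_V(\bar u)$ is invertible. Since $V$ embeds compactly in $L^4$, $\mathcal L_{V_n}(u)\to\mathcal L_V(u)$ in norm, uniformly for $u$ in compact sets.

Let $\mu_W(u)$ be the second component of $\mathcal L_W(u)^{-1}(0,1)$. Then $\mu_V(\bar u)=0$ and $\mu_V'(\bar u)v=-2\langle B(v,v),w\rangle\ne0$. So $\mu_V$ has opposite signs at the ends of some segment in $\mathcal V$, which can be taken arbitrarily close to $\bar u$. For each $W$, $\mu_W$ then vanishes at some point $u$ of this segment. Put $u_W=Pu$ and $K=PK_{u_W}$.

The first component $v_W$ of $\mathcal L_W(u)^{-1}(0,1)$ lies in $W$ and satisfies $v_W+Kv_W=0$. Solving the adjoint system with right-hand side $(0,1)$ and applying $P$ gives $w_W\in W$ with
$$\langle F'(u_W)z,w_W\rangle=0\qquad(z\in W).\tag{A2.1}$$

If the segment is close enough to $\bar u$ and $n$ is large, then $v_W$ and $w_W$ are close to $v$ and $w$, and $\mathcal L_W(u)^{-1}$ is uniformly bounded. Writing $Q(z)=\langle B(z,z),w_W\rangle$, we obtain
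$$Q(v_W)\ge c,\qquad |w_W|\ge c,\qquad \min_{t}|y-tv_W|_V\le C|y+Ky|_V\quad(y\in W).\tag{A2.2}$$

### Uniform bounds

Since $u_W=A_W^{-1}(-\Delta u)$, the regularity assumption bounds $|u_W|_\infty$. In particular, $|Kz|_V\le C|z|$.

By (A2.1), $w_W=A_W^{-1}(S_{w_W}u_W)$. The quantity $|\nabla w_W|_\infty$ is finite. For $W=V$, this follows from interior regularity and the assumption, since $u_W\in\mathcal V$. For $W=V_n$, the assumption implies $V_n\subset W^{1,\infty}$. Hence
$$|\nabla w_W|_\infty\le C|\nabla w_W|_6\le C|\nabla w_W|_\infty^{2/3}|\nabla w_W|^{1/3},$$
so $|\nabla w_W|_\infty\le C$. By (2.2), $Q$ is a uniformly bounded quadratic form in the $L^2$ norm.

The map $h\mapsto\nabla A_W^{-1}h$ is bounded from $L^6$ to $L^\infty$ and from $L^{6/5}$ to $L^2$. By Riesz–Thorin interpolation, it is bounded from $L^2$ to $L^4$. By duality,
$$|A_W^{-1}B(z,z)|\le C|z|_4|z|.\tag{A2.3}$$

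### The main inequality

Let $z\in W$ and $g=z+Kz$. The field $y=z-g$ satisfies $y+Ky=-Kg$, and $|Kg|_V\le C|g|$. Applying (A2.2) to $y$ gives a decomposition
$$z=tv_W+z',\qquad |z'|\le C|g|.$$
Since $Q$ is $L^2$-bounded and $Q(v_W)\ge c$,
$$Q(z)\ge ct^2-C|t||z'|-C|z'|^2\ge c'|z|^2-C|g|^2.$$

Let $E(z)\in W'$ be the restriction of $\Phi(u_W+z)-\Phi(u_W)$. Then $A_W^{-1}E(z)=g+A_W^{-1}B(z,z)$. By (A2.3), there are $c_1,C_1,\rho>0$ such that
$$Q(z)\ge c_1|z|^2-C_1|A_W^{-1}E(z)|^2\qquad(z\in W,\ |z|_4\le\rho).\tag{A2.4}$$
This inequality does not involve the residual norm.

### Choice of the force

Now fix a norm, write $\sigma$ also for $\sigma_n$, and put $\theta=\sigma^2/(2C_1)$. The functional $g\mapsto\langle g,w_W\rangle$ is bounded in this norm, because
$$|\langle g,w_W\rangle|\le|A_W^{-1}g|\,|S_{w_W}u_W|\le C\|g\|/\sigma.$$
Let $r$ represent $\theta$ times this functional, so that $(r,g)=\theta\langle g,w_W\rangle$ in the residual inner product. Taking $g=w_W$ and using the normalization gives $\|r\|\ge\theta|w_W|\ge c\sigma^2$.

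Set $f=\Phi(u_W)-r$. The residual at $u_W+z$ is $r+E(z)$. If $\|E(z)\|=\infty$, there is nothing to prove. Otherwise (A2.1) gives $\langle E(z),w_W\rangle=Q(z)$, and for $|z|_4\le\rho$, (A2.4) yields
$$\begin{aligned}\|r+E(z)\|^2-\|r\|^2&=2\theta Q(z)+\|E(z)\|^2\\&\ge2\theta Q(z)+\sigma^2|A_W^{-1}E(z)|^2\ \ge\ 2\theta c_1|z|^2.\end{aligned}$$
This proves (2.4) and (3.1), with $u_*=u_V$ and $u_n=u_{V_n}$.

For the $H^{-s}$ norm and $W=V$, $r$ is a multiple of $A^sw_V$. Since $Aw_V\in H$, we have $r\in V'$ for $s\le3/2$. On the box, $w_V$ is smooth, and hence so is $f$. ∎

## A3 Weaker norms: proofs of Theorems 2.4 and 3.2

### Wave packets

A *packet of order $\ell$* is a family $N^\ell a_N(x)e^{iN\xi\cdot x}$, $N\in\mathbb N$, where $\xi\in\mathbb Z^d\setminus\{0\}$ and the amplitudes $a_N$ are bounded in $C_c^\infty(\Omega)$. Packets need not be divergence-free.

**Lemma A3.1** *For a spectral norm with $\sigma=0$, there is a sequence $N\to\infty$ along which every vector-valued packet of order at most $2$ tends to zero in norm.*

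*Proof.* Put $\mathcal E=e^{iN\xi\cdot x}$, $\kappa=N|\xi|$, and
$$X(a)^2=\sum_{\lambda_j\le N^2/2}|\langle a\mathcal E,\varphi_j\rangle|^2.$$
We have $\Delta(a\mathcal E)=-\kappa^2(a+a'/N)\mathcal E$ and $\Delta^2(a\mathcal E)=\kappa^4(a+a''/N)\mathcal E$, where $a'$ and $a''$ are bounded in $C_c^\infty$ when $a$ is.

The pressure of a Stokes eigenfunction is harmonic, so $\Delta^2\varphi_j=-\lambda_j\Delta\varphi_j$ in $\Omega$. Testing this against $a\mathcal E$ gives
$$(\kappa^2-\lambda_j)\langle a\mathcal E,\varphi_j\rangle=N^{-1}\langle(\lambda_ja'-\kappa^2a'')\mathcal E,\varphi_j\rangle.$$
Hence $X(a)\le N^{-1}(X(a')+2X(a''))$. Iterating, and using $X(a)\le|a|$, we obtain $X(a)=O(N^{-M})$ for every $M$.

Choose indices $j\to\infty$ with $m_j\lambda_j\to0$, and put $N=\lceil(2\lambda_j)^{1/2}\rceil$. Since the weights are monotone,
$$N^2\|a_N\mathcal E\|\le N^2m_1X(a_N)+N^2m_j|a_N|\to0.\qquad∎$$

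### Prescribing a Reynolds stress

Choose finitely many orthonormal bases of $\mathbb R^d$, made of multiples of integer vectors, whose members $e_1,\dots,e_J$ are such that the $e_i\otimes e_i$ span the symmetric matrices. Then $\sum e_i\otimes e_i=(J/d)I$, and $S=\sum\ell_i(S)e_i\otimes e_i$ for some linear functionals $\ell_i$. Choose nonzero integer vectors $\xi_i\perp e_i$ of distinct lengths.

Given $y\in\mathcal V$, take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $y$. On the box, take $\chi=1$. Put
$$\pi=\Big(1+\sum_i\ell_i(S_y)^2\Big)^{1/2},\qquad a_i=\chi\,\big(\pi+\ell_i(S_y)\big)^{1/2}.$$
The $a_i$ are smooth, and $\sum a_i^2e_i\otimes e_i=S_y+(J/d)\chi^2\pi I$. Define
$$z_N(y)=\sum_i\frac{\sqrt2}{N|\xi_i|^2}\big(e_i\,\xi_i\cdot\nabla-\xi_i\,e_i\cdot\nabla\big)\big(a_i\sin N\xi_i\cdot x\big)\in\mathcal V.$$

This is a sum of packets of order $0$, with leading part $\sqrt2\sum a_ie_i\cos N\xi_i\cdot x$. Thus it is bounded in $L^\infty$, tends weakly to zero, and satisfies
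$$\limsup_{N\to\infty}|z_N(y)|_4^2\le C(1+|y|_V).\tag{A3.1}$$

The nonoscillating part of $z_N\otimes z_N$ is $\sum a_i^2e_i\otimes e_i+O(N^{-2})$. Gradients vanish in $V'$, and $\operatorname{div}S_y=\Delta y$. Therefore
$$B(z_N,z_N)=-Ay+(\text{a sum of packets of order }1)+O(N^{-2}),\tag{A3.2}$$
with the last term measured in $L^2$.

### Proof of Theorem 2.4

Let $N\to\infty$ along the sequence of Lemma A3.1, with $y$ fixed. By (A3.2), $\|B(z_N,z_N)+Ay\|\to0$. Also $\|Az_N\|\to0$, since $\Delta z_N$ is a sum of packets of order $2$.

The remaining part of $F'(u)z_N$ is $\operatorname{div}(u\otimes z_N+z_N\otimes u)$. If $u$ is smooth and compactly supported, this is a sum of packets of order $1$. For any $u\in L^2$, its norm is at most $C|u|\,|z_N|_\infty$. Approximating $u$ in $L^2$, we conclude that $\|F'(u)z_N\|\to0$.

Now choose $y_n\in\mathcal V$ with $Ay_n\to F(u)$ in $Y$, and put $z_n=z_{N_n}(y_n)$ with $N_n$ growing fast enough. This gives (2.5), and (2.6) excludes false minimizers.

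If $f\in V'$, we can take $y_n\to A^{-1}F(u)$ in $V$. Then $z_n$ is bounded in $L^4$ by (A3.1), and increasing the $N_n$ makes $z_n\rightharpoonup0$. ∎

### Proof of Theorem 3.2

The fields $u_n$ of §A2 are Fourier truncations of points on a fixed segment in $\mathcal V$, so they are bounded in $H^{s+1}$. The lower bound therefore follows from Theorem 3.1.

For the upper bound, let $u\in V_n$ be a false minimizer with $|u|_{H^{s+1}}\le R$. Constants may depend on $R$ and $s$. Put $w=A^{-s}F_n(u)\in V_n$, so that $|F_n(u)|_{-s}=|w|_{H^s}$.

Stationarity gives $w=A_n^{-1}(S_wu)$, and hence $|w|_{H^s}\le C|w|_{H^{s-1}}$. By interpolation,
$$|w|_{H^s}\le C|w|_V.\tag{A3.3}$$
So for some $n_0$ depending only on $R$ and $s$, the field $y=P_{n_0}w/|w|_V$ satisfies $\langle Ay,w\rangle\ge\frac12|w|_V$. Since $y$ lies in the unit ball of the fixed space $V_{n_0}$, the estimates for $z_N(y)$ are uniform.

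Take $N=\lfloor n/(2\max_i|\xi_i|)\rfloor$ and $z=P_nz_N(y)$. Then $z-z_N(y)$ is $O(n^{-M})$ in $C^k$ for all $k$ and $M$. On the box, Peetre's inequality gives
$$|ae^{iN\xi\cdot x}|_{-s}\le CN^{-s}|a|_{H^s}.$$
Using the bound on $u$ and (A3.2), we obtain
$$|F_n'(u)z|_{-s}\le Cn^{2-s},\qquad |B(z,z)+Ay|_{-s}\le C/n.$$

At a local minimizer, (2.6) is nonnegative. Thus
$$0\le|F_n'(u)z|_{-s}^2+2\langle B(z,z),w\rangle\le Cn^{4-2s}-|w|_V+Cn^{-1}|w|_{H^s}.$$
For large $n$, (A3.3) now gives $|F_n(u)|_{-s}=|w|_{H^s}\le Cn^{4-2s}$. ∎
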